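# Markowitz with Surplus Removal: Sharp Worst-Case Bounds on Multi-Period Downside Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steinbach observed that a multi-period mean-variance investor who may remove surplus money approximately minimizes downside risk. We determine the worst-case quality of this approximation in arbitrage-free markets with cash and no trading constraints. Let $\Lambda$ be the semi-variance of the mean-variance solution divided by the least semi-variance attainable with at least the same reward. Suppose that removal is also allowed after the final period, or that the final investment never overshoots the surplus threshold. Then $\Lambda<1+1/S^2$ on every scenario tree, where $S$ is the optimal Sharpe ratio, and this bound is sharp. For $N\ge2$ independent periods with symmetric returns, the supremum of $\Lambda$ is exactly
$$\frac{N+1}{4}\Bigl(1+\frac{N}{\sqrt{N^2-1}}\Bigr).$$
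We also give bounds that allow final overshoot.

**Key words.** mean-variance analysis, semi-variance, multi-period model, surplus money, approximation ratio

**AMS subject classifications.** 91G10, 90C15, 90C20, 60E15

## 0 Introduction

Variance is a convenient measure of risk, but it counts gains and losses alike. Markowitz therefore considered the semi-variance as an alternative [14]. In a single period with symmetric returns, the variance and the semi-variance below the mean select the same portfolio; see Cesarone et al. [5] for a recent account. Over several periods this argument fails, because trading produces skewed wealth from symmetric returns.

Steinbach [16] proposed to keep the variance and change the constraints, by letting the investor remove money. His main results, Theorems 19 and 20, describe the riskless solutions and the threshold for surplus money in two periods. Extensions to more periods are stated there without proof. He concludes that the model approximately minimizes the semi-variance, but gives no error bound.

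The structure of the solutions has since become well understood. Li and Ng [12] solved the multi-period problem without removal. Removal was studied under the name *free cash flow stream* by Cui et al. [6], Bäuerle and Grether [1], and Dang and Forsyth [8]. Černý [2] related it to the monotone mean-variance preferences of Maccheroni et al. [13] in semimartingale markets, and Černý et al. [4] gave explicit solutions for independent returns. These results show that removal leads to the exact minimization of a quadratic shortfall. That shortfall is measured from the surplus threshold, which lies strictly above the desired reward, so it differs from the risk considered in [16].

The mean-semivariance problem itself is less tractable. Jin et al. showed that its infimum is in general not attained in continuous time [11], although it is attained in a single period [10]. Dynamic strategies have been computed numerically, e.g., by van Staden et al. [17]. We know of no earlier sharp comparison between its value and the downside risk of the dynamic mean-variance solution.

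This paper supplies that comparison for markets without trading constraints or transaction costs. Theorem 2 bounds the ratio $\Lambda$ on arbitrary scenario trees in terms of Sharpe ratios. The bound follows quickly from known duality, and we show that it cannot be improved. The main result is Theorem 3. For $N\ge2$ independent periods with symmetric returns and no final overshoot, it identifies the exact worst case
$$\Gamma_N:=\frac{N+1}{4}\Bigl(1+\frac{N}{\sqrt{N^2-1}}\Bigr)=\frac{N+1}{2}+\frac1{8N}+O(N^{-2}).$$
The bound is independent of the number of assets, the number of scenarios, and the size of the risk premiums. With final overshoot and a final Sharpe ratio of at most one, the worst case is still $N/2+O(1)$. The proof rests on a pricing kernel with a prescribed lower bound and on a reflection inequality for products.

Section 1 treats general return distributions, and Section 2 treats independent symmetric ones. Section 3 draws conclusions. The longer calculations are in the appendix.

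## 1 General return distributions

Consider $n$ risky assets and cash over $N\ge2$ periods; in the notation of [16], $N=T+1$. Cash returns $r_t^c>0$ are deterministic with product $r^c$, and the initial wealth is one. The vector $R_t$ of excess returns has components $r_t^i/r_t^c-1$. Information is given by a filtration $(\mathcal F_t)$ with trivial $\mathcal F_0$. We write $\mathbf E_t$ for conditional expectation, $x^*$ for the transpose of $x$, and $z_+=\max(z,0)$.

**Basic assumptions.**

A1) The $R_t$ are adapted and square integrable. There is an adapted process $J_t$ with finitely many values such that the conditional law of $(R_t,J_t)$ given $\mathcal F_{t-1}$ depends only on $t$ and $J_{t-1}$.

A2) Each of these conditional laws gives positive probability to $\{x^*R_t<0\}$, for every $x\ne0$.

A3) $\mathbf E_{t-1}R_t\neq0$ with positive probability for some $t$.

**Remark.** Assumption A1 covers scenario trees with continuous final distributions ($J_t$ is the current node) and independent returns ($J_t$ is constant). Assumption A2 is the no-arbitrage condition A11 of [16], imposed in every period.

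Desired rewards $\rho\le r^c$ are obtained without risk, so let $\rho>r^c$. We compound all amounts to time $N$, subtract $r^c$ from wealth, and use $\rho-r^c$ as the unit of money. Then the initial wealth is $0$ and the desired reward is $1$. In particular, the ratios studied below do not depend on $\rho$.

A policy consists of adapted, square-integrable risky holdings $x_t$ and removals $y_t\ge0$. Its wealth is
$$w_0=-y_0,\qquad w_t=w_{t-1}+x_{t-1}^*R_t-y_t,\qquad W:=w_N.$$
Let $\mathcal G\subset L^2$ be the linear space of gains $G=\sum_{t=1}^N x_{t-1}^*R_t$.

### 1.1 Risky assets, cash, and removal

**Problem 1.** The model of [16, Problem 13] permits removal at each decision:
$$\min\ \operatorname{Var}W\quad\text{s.t.}\quad \mathbf EW=1,\quad y_N=0.$$

**Problem 2.** This is Problem 1 without the condition $y_N=0$, so that money may also be removed after the final period.

Both problems are solved by one recursion. Let $F_t(a):=(1-a^*R_t)_+$, except that $F_N(a):=1-a^*R_N$ in Problem 1. Define
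$$q_N:=1,\qquad q_{t-1}:=\min_{a\in\mathbb R^n}\mathbf E_{t-1}[q_tF_t(a)^2]. \tag{1}$$
Inductively, $q_t$ is a function of $J_t$ with values in $(0,1]$. Indeed, the objective in (1) is convex and differentiable, and A2 makes it positive and coercive. Its value at $a=0$ is at most one. Choose a minimizer $a_{t-1}$ in each state and put $F_t:=F_t(a_{t-1})$. The first-order condition gives
$$\mathbf E_{t-1}[q_tF_tR_t]=0,\qquad \mathbf E_{t-1}[q_tF_t]=\mathbf E_{t-1}[q_tF_t^2]=q_{t-1}.$$
Now let
$$Z_t:=\frac{q_tF_t}{q_{t-1}},\qquad M_t:=Z_1\cdots Z_t=\frac{q_tF_1\cdots F_t}{q_0},\qquad Z:=M_N.$$
Then $M$ is a square-integrable martingale with $M_0=1$ and $\mathbf E_{t-1}[M_tR_t]=0$. Moreover,
$$V:=\operatorname{Var}Z=1/q_0-1.$$
We have $V>0$, since $Z=1$ would contradict A3.

**Theorem 1.** *Assume A1–A3 and let $\mu:=1+1/V$. In each of Problems 1 and 2:*

1. *The optimal final wealth is unique and equals $W=\mu-Z/V$. Its variance is $1/V$.*
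2. *An optimal policy invests $x_t=(\mu-w_t)a_t$ and removes the excess over $\mu$ whenever this is permitted.*
3. *For every optimal policy and $t<N$, on $\{M_t>0\}$ nothing has been removed up to time $t$ and $w_t=\mu(1-F_1\cdots F_t)<\mu$. On $\{M_t=0\}$ we have $w_t\ge\mu$ and $W=\mu$.*

*Proof.* Every policy satisfies
$$\mathbf E_{t-1}[M_tw_t]=M_{t-1}w_{t-1}-\mathbf E_{t-1}[M_ty_t].$$
Since $M_t\ge0$ whenever removal is permitted, $\mathbf E[ZW]\le0$. If $\mathbf EW=1$, it follows that
$$\mathbf E[(Z-1)(1-W)]=1-\mathbf E[ZW]\ge1.$$
The Cauchy–Schwarz inequality yields $\operatorname{Var}W\ge1/V$. Equality holds if and only if $1-W=(Z-1)/V$ and $M_ty_t=0$ for all $t$. The policy in statement 2 has $\mu-w_t=\mu F_1\cdots F_t$. Since $\mu q_0=1/V$, it attains the bound.

For any optimal policy, $M_ty_t=0$ excludes removal up to time $t$ on $\{M_t>0\}$. It also gives $M_tw_t=\mathbf E_t[ZW]$, which determines $w_t$ on that event. On $\{M_t=0\}$ we have $Z=0$ and hence $W=\mu$. If $w_s\ge\mu$ on this event for some $s>t$, then $w_{s-1}\ge\mu-x_{s-1}^*R_s$ there, and A2 implies $w_{s-1}\ge\mu$. Backward induction completes the proof. □

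**Remarks.** The optimal Sharpe ratio is $S=\sqrt V$. Theorem 1 confirms the threshold described in [16, Section 2.4], and we include it to keep the paper self-contained. Its ideas are known: see [2, 4, 6] for the truncation, and [3, 7] for opportunity processes such as $q_t$.

### 1.2 Downside risk

**Problem 3.** As in [16, Section 3], the benchmark is the least semi-variance of a self-financing policy,
$$D:=\inf\{\mathbf E(1-G)_+^2:\ G\in\mathcal G,\ \mathbf EG\ge1\}.$$

**Definition 1 (Approximation ratio).** Let $V_+:=\mathbf E(Z-1)_+^2$ and $V_-:=\mathbf E(1-Z)_+^2$, so that $V=V_++V_-$. The approximation ratio of Problem 1 or 2, with optimal wealth $W$, is
$$\Lambda:=\frac{\mathbf E(1-W)_+^2}{D}=\frac{V_+}{V^2D}. \tag{2}$$

Removal occurs only on paths with $W=\mu>1$. Keeping the removed money in cash therefore gives a feasible policy for Problem 3 with the same shortfall, and $\Lambda\ge1$.

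Call $K\in L^2$ a *kernel* if $\mathbf EK=1$ and $\mathbf E[KG]=0$ for all $G\in\mathcal G$. Thus $Z$ is a kernel. A market on a finite probability space is *complete* if $\mathcal G$ has codimension one.

**Lemma 1.** *If a kernel satisfies $K\ge m$ for a constant $m\ge0$, then*
$$1/D\le\operatorname{Var}K+(1-m)^2.$$
*In a finite complete market, equality holds with $m=\min K$.*

*Proof.* If $G$ is feasible, then $\mathbf E[(K-m)(1-G)]=1-m+m\mathbf EG\ge1$. Since $K-m\ge0$, the Cauchy–Schwarz inequality gives $\mathbf E(K-m)^2\,\mathbf E(1-G)_+^2\ge1$.

In the complete case let $B:=\{K=m\}$ and $Y:=K-m-(1-m)\mathbf 1_B/P(B)$. Then $\mathbf EY=0$, $Y_+=K-m$, and $\mathbf E[KY]=\mathbf E(K-m)^2$. Hence $G:=1-Y/\mathbf E(K-m)^2$ belongs to $\mathcal G$ and attains equality. □

**Remark.** This is the argument of Hansen and Jagannathan [9], combined with the dual form of the lower semi-deviation [15]. Concentrating gains in the cheapest states is also the mechanism behind [11].

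The following condition is automatic in Problem 2.

A4) There is no final overshoot: $F_N\ge0$.

In Problem 1 it says that the final investment does not carry wealth across $\mu$. Under A4 a minimizer for the final period of Problem 1 also satisfies the first-order condition of Problem 2, so the two problems have the same optimal wealth. In general, we mark the quantities of Problem 2 by a bar. Clearly $V\le\bar V$.

**Theorem 2.** *Assume A1–A3.*

1. *In both problems, $\Lambda<(1+\bar V)/V$.*
2. *Under A4, with $m:=\operatorname{ess\,inf}Z$,*
$$\Lambda\le\frac{V_+}{V}\Bigl(1+\frac{(1-m)^2}{V}\Bigr)<1+\frac1V. \tag{3}$$
*The first inequality is an equality in finite complete markets.*
3. *For any $0<V_0\le\bar V_0$ there are finite trees, with one risky asset and two independent periods, along which Problem 1 has $V\to V_0$, $\bar V\to\bar V_0$, and $\Lambda\to(1+\bar V_0)/V_0$. If $V_0=\bar V_0$, the trees can be chosen to satisfy A4.*

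*Proof.* Use (2), $V_+<V$, and Lemma 1. For statement 1 take the kernel $\bar Z\ge0$, and for statement 2 take $Z\ge m$. Statement 3 is proved in the appendix. □

The Sharpe ratio $s$ of a single period in a given state satisfies $\min_a\mathbf E_{t-1}(1-a^*R_t)^2=1/(1+s^2)$. Its square is the constant $\delta_j^c$ of [16] in the leaves.

**Corollary 1.** *Assume A1–A3.*

1. *Suppose that all one-period Sharpe ratios are at least $s>0$. Let $\chi$ be the maximum of $q_{N-1}/\bar q_{N-1}$ over the states, so that $\chi=1$ under A4. Then*
$$\Lambda<\frac{\chi}{1-(1+s^2)^{-N}}.$$
2. *Suppose that A4 holds on a finite tree whose complete scenarios all have probability at least $\pi$. Then $\Lambda\le(1+\pi)^2/(4\pi)$.*

*Proof.* Backward induction in (1) gives $q_0\le(1+s^2)^{-N}$ and $q_0\le\chi\bar q_0$. Statement 1 follows because $(1+\bar V)/V=(q_0/\bar q_0)/(1-q_0)$. For statement 2 put $p:=V_+/V$. Since $V_-\ge\pi(1-m)^2$, inequality (3) gives $\Lambda\le p(1+\pi-p)/\pi$. Now maximize over $p$. □

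**Discussion.** Under A4 and with one-period Sharpe ratios bounded away from zero, the relative error decays exponentially in the horizon. If the overall Sharpe ratio is small, Theorem 2 gives little protection, and its examples show that none is available in general. Those examples have very skewed returns. We next ask what happens under the hypothesis that makes variance and semi-variance agree in a single period.

## 2 Independent symmetric returns

**Basic assumptions.** In addition to A1–A3, we require the following for every $t$.

A5) $R_t$ is independent of $\mathcal F_{t-1}$.

A6) $R_t-\mathbf ER_t$ and $\mathbf ER_t-R_t$ have the same distribution.

The distributions may vary with $t$. Normal and square-integrable elliptical returns are included.

### 2.1 Reflection

By A5 we may take $q_t$ and $a_t$ deterministic, and the $Z_t$ are then independent. For $t<N$, and under A4 also for $t=N$,
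$$Z_t=(c_t+\eta_t)_+,$$
where $c_t$ is constant and $\eta_t$ is linear in $R_t-\mathbf ER_t$. Here $c_t\le\mathbf EZ_t=1$. In Problem 1 we always have $Z_N=1+\eta_N$.

A tilde denotes the reflection of all returns about their means, which preserves distributions. Since $c_t\le1$, we have $Z_t\tilde Z_t\le1$. Define
$$L_t:=\min(Z_t,\tilde Z_t)\le1,\qquad H_t:=\max(Z_t,\tilde Z_t),$$
$$\alpha_t:=1-\mathbf EL_t=\mathbf EH_t-1,\qquad X_t:=\operatorname{Var}L_t,\qquad Y_t:=\operatorname{Var}H_t.$$
Then
$$v_t:=\operatorname{Var}Z_t=\alpha_t^2+\tfrac12(X_t+Y_t). \tag{4}$$
We have $\alpha_t\in[0,1]$ whenever $Z_t\ge0$. Finally let
$$m_t:=\prod_{s\le t}(1-\alpha_s),\qquad Q_t:=\prod_{s>t}(1+v_s),\qquad \ell:=1-m_N.$$
Telescoping gives $V=\sum_tQ_tv_t$ and $\ell=\sum_tm_{t-1}\alpha_t$.

The first lemma shows that a definite part of the variance of $Z$ lies below its mean.

**Lemma 2.** *With or without A4,*
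$$V_-\ge\frac12\sum_{t=1}^Nm_{t-1}^2(\alpha_t^2+X_t).$$

*Proof.* Fix $t$, let $\zeta:=1-Z_t$, and put $\phi(s):=\mathbf E(s+\zeta)_+^2-s_+^2$ for $s\in\mathbb R$. Since $\mathbf E\zeta=0$, Jensen's inequality gives $\phi\ge0$ and $\phi'\ge0$. For $s\ge0$,
$$\frac{d}{ds}[\phi(s)+\phi(-s)]=2\,\mathbf E\,C_s(\zeta),\qquad C_s(z):=\max(-s,\min(z,s)).$$

We claim that this derivative is nonnegative. If $Z_t=1+\eta_t$, it vanishes by symmetry. Otherwise $\zeta=\min(1,1-c_t-\eta_t)$. For $s\le1$ we then have $C_s(\zeta)\ge C_s(-\eta_t)$, and for $s\ge1$ we have $C_s(\zeta)\ge\zeta$. Both lower bounds have mean zero, which proves the claim. As $\phi$ is nondecreasing,
$$\phi(s)+\phi(s')\ge2\phi(0)\qquad\text{whenever } s+s'\ge0.$$

For $z\ge0$ let $\Delta(z):=\mathbf E(1-zZ_t)_+^2-(1-z)_+^2$. Then $\Delta(0)=0$, and $\Delta(z)=z^2\phi(1/z-1)$ for $z>0$. If $z,\tilde z>0$ and $z\tilde z\le1$, then $1/z+1/\tilde z\ge2$. Hence
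$$\Delta(z)+\Delta(\tilde z)\ge2\phi(0)\min(z,\tilde z)^2.$$
This also holds if $z$ or $\tilde z$ vanishes.

Apply it to $M_{t-1}$ and $\tilde M_{t-1}$. These have the same law, their product is at most one, and their minimum is at least $L_1\cdots L_{t-1}$. By independence and Jensen's inequality,
$$\mathbf E(1-M_t)_+^2-\mathbf E(1-M_{t-1})_+^2\ge\phi(0)\,m_{t-1}^2.$$
Finally $2\phi(0)\ge\mathbf E(1-L_t)^2=\alpha_t^2+X_t$. Summation over $t$ completes the proof. □

The second lemma raises the smallest values of $Z$ without changing prices.

**Lemma 3.** *Under A4 there is a kernel $K\ge m_N$ with*
$$\operatorname{Var}K\le V+\sum_{t=1}^NQ_t\,m_{t-1}\sqrt{X_tY_t}.$$

*Proof.* Define
$$K_0:=1,\qquad K_t:=K_{t-1}Z_t+m_{t-1}(\mathbf EL_t-L_t).$$
Since $L_t$ is invariant under reflection, it is uncorrelated with $R_t$. Thus $(K_t)$ is a martingale with $\mathbf E_{t-1}[K_tR_t]=0$, and $K:=K_N$ is a kernel. The identity
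$$K_t-m_t=(K_{t-1}-m_{t-1})Z_t+m_{t-1}(Z_t-L_t)$$
shows inductively that $K_t\ge m_t$.

By reflection, $2\operatorname{Cov}(Z_t,L_t)=X_t+\operatorname{Cov}(H_t,L_t)$. Using $\mathbf EK_{t-1}=1$ and $0\le m_{t-1}\le1$, we obtain
$$
\begin{aligned}
\mathbf EK_t^2&=(1+v_t)\mathbf EK_{t-1}^2-2m_{t-1}\operatorname{Cov}(Z_t,L_t)+m_{t-1}^2X_t\\
&\le(1+v_t)\mathbf EK_{t-1}^2+m_{t-1}\sqrt{X_tY_t}.
\end{aligned}
$$
Iteration gives the result. □

**Lemma 4.** *If all $\alpha_t$ lie in $[0,1]$, then*
$$\sum_tm_{t-1}^2\alpha_t^2\ge\frac{\ell^2}N,\qquad \sum_t\alpha_t^2\ge\frac{\ell^2+\ell^4}N.$$

*Proof.* The first bound is the Cauchy–Schwarz inequality. For the second, write $m=m_N$. The inequality of arithmetic and geometric means gives
$$\sum_t\alpha_t\ge N(1-m^{1/N})\ge2(1-\sqrt m),$$
where we used that the middle expression increases with $N$. Therefore
$$N\sum_t\alpha_t^2\ge\frac{4\ell^2}{(1+\sqrt m)^2}\ge\frac{2\ell^2}{2-\ell}\ge\ell^2(1+\ell^2).$$
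The last step follows from $\ell(1-\ell)^2\ge0$. □

### 2.2 The exact worst case

**Theorem 3.** *Let $N\ge2$, and assume A1–A3, A5, and A6.*

1. *In Problem 2, and in Problem 1 under A4,*
$$\Lambda\le\Gamma_N=\frac{N+1}{4}\Bigl(1+\frac{N}{\sqrt{N^2-1}}\Bigr).$$
2. *For every $N\ge2$ this constant is best possible in both problems. It is approached by markets satisfying A4 with two risky assets, four outcomes per period, and Sharpe ratios tending to zero.*
3. *In Problem 1 without A4, if the Sharpe ratio of the final period is at most one, then*
$$\Lambda\le\frac{(2N+3)^2}{8N}=\frac{N+3}2+\frac9{8N}.$$

*Proof.* See appendix. □

**Remarks.** For two periods, the case analyzed in [16], the constant is $\Gamma_2=(3+2\sqrt3)/4\approx1.616$.

Neither symmetry nor independence can be omitted. The examples in Theorem 2 are independent and make $\Lambda$ arbitrarily large. For dependent returns, take independent fair signs $\sigma_t$ and one asset with $R_t=-\sigma_t$. In a single node on level $N-1$, replace $R_N$ by $\varepsilon-\sigma_N$, where $0<\varepsilon<1$. All conditional distributions are symmetric, the market is complete, and A4 holds. The unique kernel is $1+\varepsilon\sigma_N$ after that node and $1$ elsewhere. Equality in (3) gives $\Lambda=2^{N-2}+\frac12$, which exceeds $\Gamma_N$ for $N\ge3$.

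**Corollary 2.** *Assume A1–A6, and suppose that all one-period Sharpe ratios are at least $s>0$. Then, for every horizon $N\ge2$,*
$$\Lambda\le1+\frac1{\sqrt2\,s}.$$

*Proof.* Theorem 3 gives $\Lambda-1\le\Gamma_N-1\le N/2$. Corollary 1 gives $\Lambda-1\le1/(Ns^2)$. Take the geometric mean of the two bounds. □

### 2.3 The effect of removal

We finally compare with the classical model, in which all $y_t$ vanish. Let the returns be identically distributed copies of $R$, and define
$$q:=\min_a\mathbf E(1-a^*R)^2,\qquad \bar q:=\min_a\mathbf E(1-a^*R)_+^2.$$
Suppose that the minimizer $a$ of the first problem satisfies $P(a^*R>1)>0$. This holds for all nondegenerate normal returns with nonzero mean, and it implies $\bar q<q<1$.

**Theorem 4.** *In this situation, under A1–A3, A5, and A6, let $N\to\infty$. The approximation ratio of the classical model is at least $(\frac12-o(1))(q/\bar q)^N$. That of Problem 1 is at most $q/\bar q+o(1)$, and that of Problem 2 tends to one.*

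*Proof.* The last two statements follow from Corollary 1. Without removal, the proof of statement 1 of Theorem 1 applies to the untruncated factors $Z_t=1+\eta_t$. It gives $1-W=(Z-1)/V$ with $\mathbf EZ^2=1+V=q^{-N}$.

By symmetry, $\mathbf E[Z_t|Z_t|]\ge\mathbf E[\eta_t|\eta_t|]=0$. Independence yields $\mathbf E[Z|Z|]\ge0$, that is, $\mathbf EZ_+^2\ge q^{-N}/2$. Since $\|(Z-1)_+\|_2\ge\|Z_+\|_2-1$, the semi-variance of $W$ is at least $(\frac12-o(1))q^N$. On the other hand, Problem 2 gives $D\le1/\bar V=\bar q^N/(1-\bar q^N)$. □

## 3 Conclusions

The approximate minimization of downside risk described in [16] now has sharp error bounds. In the absence of final overshoot, the relative error is below $1/S^2$ on every arbitrage-free scenario tree. For independent symmetric returns, the ratio is also at most $\Gamma_N$. Thus rebalancing can cost a factor of about $N/2$ even when variance and semi-variance agree in every single period, and it cannot cost more. Over long horizons with normal returns, removal is what prevents an exponential loss.

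Two questions remain open. With final overshoot, Theorem 3 determines the worst case only up to an additive constant, and only for a final Sharpe ratio of at most one. Also, we have not treated borrowing limits or transaction costs.

## Appendix

Multiplying an excess return by a positive constant does not change $\mathcal G$. All examples below can therefore be scaled to have positive gross returns.

**Proof of Theorem 2, statement 3.** Let $\varepsilon\to0$. Take $Z_1$ two-valued with mean one and variance $V_0$, its upper value having probability $\varepsilon$. Its lower value is $1-\sqrt{V_0\varepsilon/(1-\varepsilon)}$, which tends to one. Put $R_1:=\mathbf EZ_1^2-Z_1$. Then $\mathbf E[Z_1R_1]=0$, and $Z_1$ is a positive multiple of $1-a_0R_1$ with $a_0=1/(1+V_0)$. So $Z_1$ is indeed the first factor produced by (1).

If $\bar V_0=V_0$, take an independent $Z_2$ equal to $\varepsilon$ with probability $\varepsilon$ and to $1+\varepsilon$ otherwise. Put $R_2:=\mathbf EZ_2^2-Z_2$. The market is complete and satisfies A4. We have $V\to V_0$, $V_-\to0$, and $\min Z\to0$. Equality in (3) gives the claim.

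If $\bar V_0>V_0$, choose $\theta\in(\frac12,1)$ with $4\theta(1-\theta)=(1+V_0)/(1+\bar V_0)$. Let $R_2$, independent of $R_1$, take the values $1,-1,\varepsilon^{-2}$ with probabilities $(1-\varepsilon)\theta$, $(1-\varepsilon)(1-\theta)$, $\varepsilon$. Its Sharpe ratio tends to zero. Hence $\|Z-Z_1\|_2\to0$ in Problem 1, so that $V\to V_0$ and $V_+\to V_0$.

For small $\varepsilon$, the function $\mathbf E(1-aR_2)_+^2$ is minimized at $a=2\theta-1$, with value $4(1-\varepsilon)\theta(1-\theta)$. Thus $\bar V\to\bar V_0$. The gain
$$G:=1-(1-a_0R_1)\bigl(1-(2\theta-1)R_2\bigr)\in\mathcal G$$
satisfies $\mathbf E(1-G)_+^2=1/(1+\bar V)$, and $\mathbf EG\to\infty$ because $\mathbf ER_2\to\infty$. Therefore $D\le1/(1+\bar V)$ for small $\varepsilon$. Equation (2) and statement 1 finish the proof. □

**Proof of Theorem 3, statement 1.** Introduce the normalized quantities
$$p:=\frac{V_+}V,\qquad u:=\frac1{DV},\qquad \beta:=\frac{\ell^2}{NV},\qquad \xi:=\frac1V\sum_tm_{t-1}^2X_t.$$
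Then $\Lambda=up$. Lemmas 2 and 4 give
$$p\le1-\tfrac12(\beta+\xi), \tag{5}$$
and Lemma 1 with $K=Z$ gives
$$u\le1+1/V. \tag{6}$$

Let $g_t:=Q_tv_t$. Since $\sum_tg_t=V$ and $Q_t=1+\sum_{s>t}g_s$,
$$2\sum_tQ_t^2v_t=2V+V^2-\sum_tg_t^2\le2V+(1-1/N)V^2.$$
Using (4), Lemma 4, and $Q_t\ge1\ge m_{t-1}$, we obtain
$$\sum_tQ_t^2Y_t\le V(2-2\beta-\xi+\gamma V),\qquad \gamma:=1-\frac1N-2N\beta^2.$$
For any $\lambda>1$,
$$2Q_tm_{t-1}\sqrt{X_tY_t}\le\lambda m_{t-1}^2X_t+Q_t^2Y_t/\lambda.$$
Lemmas 1 and 3 therefore imply
$$u\le1+N\beta+\frac{\lambda\xi}2+\frac{2-2\beta-\xi+\gamma V}{2\lambda}.$$
Adding $\lambda-1/\lambda$ times (5) eliminates $\xi$:
$$u+\Bigl(\lambda-\frac1\lambda\Bigr)p\le1+\lambda+\Bigl(N-\frac{\lambda+1/\lambda}2\Bigr)\beta+\frac{\gamma V}{2\lambda}. \tag{7}$$

*The case $\gamma\le0$.* Let $\omega:=\sqrt{N^2-1}$ and $k:=N+\omega$. Then $k+1/k=2N$ and $k-1/k=2\omega$. With $\lambda=k$, inequality (7) yields $u+2\omega p\le1+k$. Since $(1+k)^2=2(N+1)k$,
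$$\Lambda=up\le\frac{(1+k)^2}{8\omega}=\frac{(N+1)(N+\omega)}{4\omega}=\Gamma_N.$$

*The case $\gamma>0$.* Suppose that $\Lambda>\Gamma_N$. Then $u>\Gamma_N$ because $p\le1$, and (6) gives $V<1/(\Gamma_N-1)$. Taking $\lambda=3$ in (7), we get
$$u+\tfrac83p\le C:=4+(N-\tfrac53)\beta+\tfrac16\gamma V,\qquad \Lambda\le\tfrac3{32}C^2. \tag{8}$$

Let $N\ge3$, and put $\nu:=\sqrt{(N-1)/2}\ge1$. The condition $\gamma>0$ means $N\beta<\nu$. Since $\Gamma_N>(N+1)/2$, we have $V<2/(N-1)$ and hence $\gamma V<2/N$. Consequently
$$C<4+\nu-\frac4{3N}.$$

- For $N=3$ this gives $C<41/9$ and $\Lambda<2$.
- For $N=4$ it gives $C<5$ and $\Lambda<5/2$.
- For $N\ge5$ we have $\nu\ge\sqrt2$, hence $29\nu^2-24\nu-16>0$. This is equivalent to $\frac3{32}(4+\nu)^2<\nu^2+1=(N+1)/2$.

In each case $\Lambda<(N+1)/2$, a contradiction.

Now let $N=2$, so that $\gamma=\frac12-4\beta^2$ and $\Gamma_2>1.616$. Whenever $V\le V_1$, maximization over $\beta$ gives
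$$C\le4+\frac\beta3+\frac{V_1}6\Bigl(\frac12-4\beta^2\Bigr)\le4+\frac{V_1}{12}+\frac1{24V_1}.$$
We may take $V_1=5/3$, which yields $C<4.2$. If $u\le1.7$, then (8) implies
$$\Lambda\le\tfrac38u(4.2-u)\le\tfrac38\cdot1.7\cdot2.5<1.6.$$
Thus $u>1.7$, and (6) allows $V_1=10/7$. This yields $C<4.15$ and $\Lambda<\frac3{32}(4.15)^2<1.615$, the final contradiction. □

**Proof of Theorem 3, statement 2.** The example combines frequent small moves with one rare large move. Keep $\omega$ and $k$ as above, fix $\kappa>0$, put $\pi:=\kappa\varepsilon^2$, and let $\varepsilon\to0$.

*The market.* Let $\zeta=(\zeta^1,\zeta^2)$ take each of the values $(\pm1,0)$ with probability $\frac12-\pi$, and each of $(0,\pm1)$ with probability $\pi$. Define
$$c:=\frac{1-\pi k}{1-\pi},\qquad Z_1:=(c+\varepsilon\zeta^1+k\zeta^2)_+,$$
$$b:=\mathbf E[Z_1\zeta]=\bigl((1-2\pi)\varepsilon,\ \pi(c+k)\bigr),\qquad R_1:=b-\zeta.$$
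For small $\varepsilon$, the truncation acts only when $\zeta^2=-1$, and $\mathbf EZ_1=1$. For $t\ge2$, use independent fair signs $\sigma_t,\sigma_t'$ and put
$$R_t:=(\varepsilon-\sigma_t,\ \sigma_t'),\qquad Z_t:=1+\varepsilon\sigma_t.$$
Each $Z_t$ is a positive multiple of some $F_t(a)$ and satisfies $\mathbf E[Z_tR_t]=0$. Hence these are the factors produced by (1). Assumptions A1–A6 hold for small $\varepsilon$.

On $\{\zeta^2=0\}$ write $\sigma_1:=\zeta^1$. There $Z-1=\varepsilon\sum_t\sigma_t+O(\varepsilon^2)$. On $\{\zeta^2=1\}$ we have $Z=k+1+O(\varepsilon)$, and on $\{\zeta^2=-1\}$ we have $Z=0$. Thus
$$V/\varepsilon^2\to N+\kappa(k^2+1),\qquad V_+/\varepsilon^2\to N/2+\kappa k^2. \tag{9}$$

*A competing policy.* Consider the following function of $N$ fair signs:
$$f:=N+\sum_t\sigma_t-N2^N\mathbf 1_{\{\sigma_1=\dots=\sigma_N=-1\}}.$$
It has mean zero, so $f=\sum_th_t\sigma_t$ with $h_t$ depending only on $\sigma_1,\dots,\sigma_{t-1}$. Moreover,
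$$\mathbf Eh_t=\mathbf E[f\sigma_t]=N+1,\qquad \mathbf Ef_+^2=\mathbf E\Bigl(N+\sum_t\sigma_t\Bigr)^2=N(N+1).$$
Hold $x_0:=(\varepsilon h_1,\ k+1)$, and $x_{t-1}:=(\varepsilon h_t\mathbf 1_{\{\zeta^2=0\}},\ 0)$ for $t\ge2$. The gain is
$$G=G_0-\varepsilon f\,\mathbf 1_{\{\zeta^2=0\}}-(k+1)\zeta^2,$$
where
$$G_0:=\varepsilon h_1b^1+(k+1)b^2+\varepsilon^2\mathbf 1_{\{\zeta^2=0\}}\sum_{t\ge2}h_t$$
is uniformly $O(\varepsilon^2)$. With $\Theta:=N(N+1)+\kappa(k+1)^2$, it follows that
$$\mathbf EG/\varepsilon^2\to\Theta,\qquad \mathbf E(\mathbf EG-G)_+^2/\varepsilon^2\to\Theta.$$
Since $G/\mathbf EG$ is feasible in Problem 3, we have $D\le(1+o(1))/(\varepsilon^2\Theta)$.

*The ratio.* Put $\tau:=2\kappa k/(1+2\kappa k)$, which ranges over $(0,1)$. Combine (2) and (9), using $k^2+1=2Nk$:
$$\liminf_{\varepsilon\to0}\Lambda\ge\frac{(N/2+\kappa k^2)\,\Theta}{(N+\kappa(k^2+1))^2}=\frac{N+1}{2N^2}\,(N+\omega\tau)\bigl(N-(N-1)\tau\bigr).$$
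The right-hand side is maximal at
$$\tau=\frac{N(\omega-N+1)}{2\omega(N-1)}\in(0,1).$$
Since $(\omega+N-1)^2=2(N-1)(N+\omega)$, its value there is
$$\frac{(N+1)(\omega+N-1)^2}{8\omega(N-1)}=\Gamma_N. \qquad\square$$

**Proof of Theorem 3, statement 3.** Here $Z_N=1+\eta_N$, and $v_N=\mathbf E\eta_N^2$ is the squared Sharpe ratio of the final period. Thus $v_N\le1$ and $\alpha_N=\mathbf E|\eta_N|\le1$.

Let $V':=\operatorname{Var}M_{N-1}$. The construction in Lemma 3 applies to the first $N-1$ factors. Since $\sqrt{X_tY_t}\le v_t$ by (4), it yields $K_{N-1}\ge m_{N-1}$ with variance at most $2V'$.

The variable
$$Z_N+|\eta_N|-\alpha_N=1-\alpha_N+2(\eta_N)_+$$
has mean one, is orthogonal to $R_N$, and is at least $1-\alpha_N\ge0$. Its variance is $2v_N-\alpha_N^2$. Its product with $K_{N-1}$ is therefore a kernel $K\ge m_N$, and
$$\operatorname{Var}K\le2V'+2v_N+4V'v_N\le3(V'+v_N+V'v_N)=3V.$$
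Lemmas 2 and 4 give $\ell^2\le2NV_-$. With $p=V_+/V$, Lemma 1 now shows that
$$\Lambda\le p\,\bigl(3+2N(1-p)\bigr)\le\frac{(2N+3)^2}{8N}. \qquad\square$$
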